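# Breakdown Radius and Maximum Bias of Maximum Likelihood in Heavy-Tailed Cluster-Weighted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-weighted models (CWMs) with heavy-tailed components are fitted by maximum likelihood (ML) in the belief that only extreme observations can harm them. We examine this belief by adding $m$ arbitrary points of norm at most $R$ to a random sample of size $n$, with $\varepsilon=m/n\to0$. The number $k$ of components is fixed, the scale matrices are bounded below, and the data have a density and finite second moments.

For the contaminated Gaussian CWM with $k\ge2$ and unrestricted inflation parameters, breakdown has a sharp threshold in $\varepsilon\ln R$, equal to an explicit log-likelihood gap divided by the dimension. The threshold of the $t$ CWM is also found, and no family in a broad class of unimodal elliptical components has a smaller denominator than the dimension. Bounding the inflation parameters reduces the critical distance to the Gaussian order $\varepsilon^{-1/2}$.

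Below the threshold, bad leverage points still bias the regression coefficients. For $m\to\infty$, the slopes that can be forced on the fit are characterized, apart from a boundary case, for the $t$ CWM with fixed degrees of freedom. They are bracketed for the contaminated Gaussian CWM. For a single Gaussian group, the bias region of contaminated Gaussian regression is found exactly. With one response, its maximum standardized slope bias is the limit of $(R^{2\varepsilon}-1)^{1/2}$, and no family in the class that contains the Gaussian does better.

## 1. Introduction

Let $W=(X,Y)$ consist of $d_X$ covariates and $d_Y$ responses, and put $d=d_X+d_Y$. A cluster-weighted model (CWM; Gershenfeld, 1997) describes $W$ by $k$ groups, each having its own distribution of $X$ and its own regression of $Y$ on $X$. Gaussian components are sensitive to atypical observations. Two remedies are common. One trims a chosen fraction of the data (García-Escudero et al., 2010, 2017). The other keeps maximum likelihood (ML) and thickens the tails, using $t$ distributions (Ingrassia et al., 2012; Yao et al., 2014), Laplace distributions (Song et al., 2014), or contaminated Gaussian distributions (Punzo and McNicholas, 2014).

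The second remedy needs no trimming level, but the protection it gives has been unclear. Punzo and McNicholas (2014, Section 8) leave the breakdown of their contaminated Gaussian CWM as an open problem. They conjecture that only extreme observations can cause it, and conclude that the model is robust once these are removed.

The closest earlier results are the following.

1. Hennig (2004) proves that one added point breaks down ML for univariate location–scale mixtures with fixed $k\ge2$, however heavy the tails. In his Example 4.8, the point must lie near $15.2$ for Gaussian components, $800$ for $t_3$ components, and $3.8\times10^6$ for $t_1$ components. These distances are found numerically, and the breakdown point does not distinguish between them.
2. Hennig (2004) and Coretto and Hennig (2017) obtain breakdown guarantees for improper likelihoods by comparing the best fits with $k$ components and with fewer. We borrow this comparison.
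3. Martin et al. (1989) compute maximum biases of regression estimators with bounded loss by placing leverage points on a competing hyperplane. We borrow this device too. Mizera and Müller (1999) relate breakdown under a fixed design to the growth rate of an unbounded loss.

We know of no earlier result giving the distance at which a heavy-tailed mixture likelihood fails, or its bias at smaller distances. This paper addresses both questions when a vanishing fraction $\varepsilon$ of points is added within distance $R$. Table 1 summarizes the first answer.

**Table 1.** Critical distance for breakdown as $\varepsilon\to0$, for $k\ge2$ and under the assumptions of Section 2. Here $\Delta>0$ is the gain in expected log-likelihood from $k-1$ to $k$ components, computed within each family.

| Components | Critical $R$ |
|---|---|
| Gaussian, or contaminated Gaussian with bounded inflation | order $\varepsilon^{-1/2}$ |
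| Laplace | order $\varepsilon^{-1}$ |
| $t$ with fixed degrees of freedom $\nu_X,\nu_Y$ | $\exp\{(\Delta+o(1))/[\varepsilon(d+\nu_X+\nu_Y)]\}$ |
| Contaminated Gaussian with unrestricted inflation, on Gaussian CWM data | $\exp\{(\Delta+o(1))/(\varepsilon d)\}$ |
| Any family of Section 2 | at most $\exp\{(\Delta+o(1))/(\varepsilon d)\}$ |

Thus the conjecture holds, in a sharp form, when the inflation parameters are unrestricted. With a fixed bound on them, such as the value 500 used by Punzo and McNicholas, the critical distance has the same order as for the Gaussian CWM. Moreover, avoiding breakdown does not make the fit reliable: well below the threshold, leverage points can dictate a fitted slope.

Section 2 fixes the setting. Breakdown is studied in Section 3 and bias in Section 4. Section 5 treats the detection of atypical points and a way to remove the bias, and Section 6 discusses what remains open. Proofs are in the appendices.

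## 2. The model

### 2.1 Heavy-tailed cluster-weighted models

A *generator* in dimension $q$ is a continuous, positive, nonincreasing function $g$ on $[0,\infty)$ with $\int_{\mathbb R^q}g(\|z\|^2)\,dz=1$. Write $f(z;\Sigma,g)=|\Sigma|^{-1/2}g(z'\Sigma^{-1}z)$. We consider the densities

$$
p(x,y;\vartheta)=\sum_{j=1}^k\pi_j\,f(x-\mu_j;\Sigma_{X|j},g_j)\,f(y-a_j-B_j'x;\Sigma_{Y|j},h_j),\tag{1}
$$

with regression coefficients $\beta_j=(a_j,B_j)$. A *family* is a pair of sets of generators, from which the $g_j$ and the $h_j$ are respectively estimated. Each set must satisfy the following condition.

**(F)** Every sequence in the set has a subsequence whose pointwise upper limit is bounded above by a member of the set.

In particular, $g(0)$ is bounded over the set. The families of main interest are these.

- *Gaussian* and *Laplace*: the single generators proportional to $e^{-s/2}$ and $e^{-\sqrt s}$.
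- *$t$*: the degrees of freedom $\nu_{X|j}$ and $\nu_{Y|j}$ range over compact subintervals of $(0,\infty)$, possibly single points.
- *Contaminated Gaussian*: $f=\alpha\,\phi(z;\Sigma)+(1-\alpha)\,\phi(z;\eta\Sigma)$, where $\phi$ is the centered Gaussian density, $\alpha\in[1/2,1]$ and $\eta\in[1,\infty)$. Each factor in (1) has its own $\alpha$ and $\eta$. When $\eta\to\infty$, the Gaussian generator is the bound required by (F).
- *Capped contaminated Gaussian*: the same, with $\eta\le\eta^*<\infty$.

The parameter space $\Theta_k$ has positive weights summing to one, and all scale matrices satisfy $\Sigma\succeq\sigma_0^2I$ for a fixed $\sigma_0>0$. As in Hennig (2004), this restriction keeps the likelihood bounded.

Let $\Theta_k(c)$ be the subset on which $\pi_j\ge1/c$ and the norms of $\mu_j,\beta_j,\Sigma_{X|j},\Sigma_{Y|j}$ are at most $c$. The generators are not restricted in $\Theta_k(c)$, so a large $\eta$ does not count as breakdown.

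### 2.2 Samples with added points

Let $W_1,W_2,\ldots$ be independent with a common distribution $P$ that has a density and finite second moments. It need not belong to the model. Put

$$
\ell_n(\vartheta)=\frac1n\sum_{i=1}^n\ln p(W_i;\vartheta),\qquad L(\vartheta)=E\ln p(W_1;\vartheta),\qquad L_k=\sup_{\Theta_k}L,
$$

and $L_0=-\infty$. We assume $L_1>-\infty$, which is automatic for the families listed above.

To the first $n$ observations we add $m=m_n\ge1$ points $\tilde w_1,\ldots,\tilde w_m$ of norm at most $R=R_n$. Throughout,

$$
\varepsilon=m/n\to0\qquad\text{and}\qquad R\to\infty .
$$

Whenever the symbol $t$ appears as a number, we also assume that $\varepsilon\ln R\to t\in[0,\infty)$. The normalized log-likelihood of the enlarged sample is

$$
\Lambda_n(\vartheta)=\ell_n(\vartheta)+\frac1n\sum_{i=1}^m\ln p(\tilde w_i;\vartheta).
$$

An *ML estimate* is any $\hat\vartheta\in\Theta_k$ with $\Lambda_n(\hat\vartheta)\ge\sup\Lambda_n-1/n$.

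We say that ML *resists* if, almost surely, there is a $c$ such that for all large $n$ every ML estimate lies in $\Theta_k(c)$, wherever the points are placed. We say that ML *breaks down* if there is a nonrandom placement such that, almost surely, for every $c$ and all large $n$, no ML estimate lies in $\Theta_k(c)$.

## 3. Breakdown radius

### 3.1 A criterion for all families

Define the tail of a fit, and a log-likelihood penalized by it, as

$$
\tau_\vartheta(r)=\max_j g_j(r^2)h_j(r^2),\qquad
\Psi_n(c,r)=\sup_{\vartheta\in\Theta_k(c)}\{\ell_n(\vartheta)+\varepsilon\ln\tau_\vartheta(r)\}.
$$

The function $\Psi_n$ does not involve the positions of the added points.

**Theorem 1.** *Consider any family, and let $\lambda_n\to\infty$.*

*(i) If, almost surely, $\liminf\Psi_n(c,\lambda_nR)>L_{k-1}$ for some $c$, then ML resists.*

*(ii) Let $k\ge2$ and $R/\lambda_n\to\infty$. If, almost surely, $\limsup\Psi_n(c,R/\lambda_n)<L_{k-1}$ for every $c$, then ML breaks down. It suffices to put all the added points at one bad leverage point*

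$$
\tilde w=(\tilde x,\tilde y),\qquad \|\tilde x\|=R/(2\sqrt{\lambda_n}),\qquad\|\tilde y\|=R/2.\tag{2}
$$

*If also $\liminf\varepsilon\ln R>0$, then $\max_j\|\hat\beta_j\|\to\infty$.*

*Proof.* See Appendix B.

### 3.2 Comparison between the models

For the contaminated Gaussian family, call component $j$ *uncontaminated* if $\alpha_{X|j}=\alpha_{Y|j}=1$. Let $L_k^0$ be the supremum of $L$ over the members of $\Theta_k$ with at least one such component, and set

$$
t^*=\frac{L_k^0-L_{k-1}}{d}.\tag{3}
$$

For the $t$ family, set instead

$$
t^*=\sup_{\vartheta\in\Theta_k}\frac{L(\vartheta)-L_{k-1}}{\kappa(\vartheta)},\qquad \kappa(\vartheta)=d+\min_j(\nu_{X|j}+\nu_{Y|j}).\tag{4}
$$

In both cases $t^*=\infty$ when $k=1$.

**Theorem 2.**

*(a) For the contaminated Gaussian and $t$ families, ML resists if $t<t^*$. If $t>t^*$, it breaks down and $\max_j\|\hat\beta_j\|\to\infty$.*

*(b) For every family and $k\ge2$, ML breaks down if $t>(L_k-L_{k-1})/d$.*

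*(c) Let $k\ge2$ and $L_k>L_{k-1}$. For the Gaussian and capped contaminated Gaussian families, ML resists if $\varepsilon R^2\to0$ and breaks down if $\varepsilon R^2\to\infty$. For the Laplace family, the same holds with $\varepsilon R$ in place of $\varepsilon R^2$.*

*Proof.* See Appendix C.

Suppose that $P$ is a Gaussian CWM in $\Theta_k$. Then $L_k^0=L_k$, and (3) becomes

$$
t^*=\frac1d\,\min_{\vartheta\in\Theta_{k-1}}\mathrm{KL}\big(P\,\|\,p(\cdot\,;\vartheta)\big).
$$

The minimum is attained (Appendix A). Hence $t^*>0$ unless $P$ is itself a contaminated Gaussian CWM with $k-1$ components. On such data the contaminated Gaussian family attains the bound in (b): another family may change the numerator, but it cannot lower the denominator.

The proofs of Theorems 1 and 2 remain valid when the covariates are deleted. The results therefore also cover ordinary multivariate mixtures. For $t_\nu$ mixtures, the setting of Hennig's example, the threshold is $(L_k-L_{k-1})/(d+\nu)$.

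## 4. Maximum bias

In this section $m\to\infty$ and $t>0$. A matrix $B$ *can be forced* if there is a nonrandom placement for which, almost surely, every sequence of ML estimates satisfies $\min_j\|\hat B_j-B\|\to0$. Statements about limit points hold almost surely, simultaneously for all placements.

### 4.1 Several groups

Let $\mathcal B(s)$ be the set of slope matrices $B_j$ occurring in some $\vartheta\in\Theta_k$ with $L(\vartheta)\ge s$. For the contaminated Gaussian family, let $\mathcal B^0(s)$ be the subset arising from components with $\alpha_{X|j}=1$.

**Theorem 3.** *Let $m\to\infty$ and $0<t<t^*$.*

*(a) For the $t$ family with fixed degrees of freedom $\nu_X,\nu_Y$, put $s_0=L_k-(d_Y+\nu_Y)t$. Every limit point of the fitted slopes lies in $\mathcal B(s_0)$. Every member of $\mathcal B(s)$ with $s>s_0$ can be forced.*

*(b) For the contaminated Gaussian family, every limit point of the fitted slopes lies in $\mathcal B(L_k^0-dt)$. Every member of $\mathcal B^0(s)$ with $s>L_k^0-d_Yt$ can be forced.*

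*(c) In case (b), let $P$ be a Gaussian CWM in $\Theta_k$, with parameters written as in (1). Then $B$ can be forced whenever, for some $j$,*

$$
\big|I+\Sigma_{Y|j}^{-1}(B-B_j)'\Sigma_{X|j}(B-B_j)\big|<\exp(2d_Yt/\pi_j).
$$

*Proof.* See Appendix D.

For small $t$, part (c) gives a bias of order at least $\sqrt t$. The cause is the factorization in (1). A point that is remote in $x$ is charged for this by the first factor whatever the slopes are, so nothing stops it from attracting a regression hyperplane.

### 4.2 One group

Let $k=1$ and let $P$ be Gaussian and in $\Theta_1$, with

$$
X\sim N(\mu,\Sigma_X),\qquad Y\mid x\sim N(a_0+B_0'x,\Sigma_0).
$$

The residual from a slope $B$ has covariance matrix

$$
V(B)=\Sigma_0+(B-B_0)'\Sigma_X(B-B_0).
$$

Define $\mathcal A(t)$ as the set of triples $(a,B,\Sigma)$ with

$$
a+B'\mu=a_0+B_0'\mu,\qquad\Sigma\succeq V(B),\qquad|\Sigma|\le e^{2d_Yt}|\Sigma_0|.\tag{5}
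$$

**Theorem 4.** *Let $m\to\infty$ and $0<t<\infty$.*

*(a) For the contaminated Gaussian family, the estimates $(\hat a,\hat B,\hat\Sigma_Y)$ are bounded and all their limit points lie in $\mathcal A(t)$.*

*(b) Conversely, take any point of $\mathcal A(t)$ at which the determinant inequality is strict. There is a nonrandom placement for which the estimates converge to it almost surely.*

*(c) For every family whose response generators include the Gaussian one, every $B$ with $|V(B)|<e^{2d_Yt}|\Sigma_0|$ can be forced.*

*Proof.* See Appendix E.

The points in (b) are dense in $\mathcal A(t)$. To see this, replace $B$ by $B_0+s(B-B_0)$ and $\Sigma$ by $\Sigma_0+s^2(\Sigma-\Sigma_0)$, adjust $a$, and let $s\uparrow1$. Thus (5) is the exact bias region. By (c), the contaminated Gaussian family has the smallest slope region among all families that contain the Gaussian.

For $d_Y=1$, the maximum standardized bias is

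$$
\sup\left\{\frac{(B-B_0)'\Sigma_X(B-B_0)}{\Sigma_0}\right\}^{1/2}=\sqrt{e^{2t}-1}=\lim\sqrt{R^{2\varepsilon}-1},
$$

and the residual standard deviation can be inflated by any factor below $\lim R^{\varepsilon}$.

## 5. Operational aspects

### 5.1 Detection of atypical points

The contaminated Gaussian CWM labels a point as typical, an outlier, or a good or bad leverage point through its posterior probabilities within a component. This rule can fail much earlier than the estimates break down.

**Proposition 1.** *For the contaminated Gaussian family, let $\varepsilon R^2\to\infty$ and $0\le t<t^*$. There is a nonrandom placement for which, almost surely,*

$$
\max_j\min(\hat\eta_{X|j},\hat\eta_{Y|j})\to\infty .
$$

*Within the maximizing component, the posterior probability that any fixed point is typical tends to one.*

*Proof.* See Appendix F.

In particular, when $t^*>0$, one point at distance $\sqrt n\ln n$ switches off the detection of mild outliers in one group.

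### 5.2 Removing the bias

The bias of Section 4 is not inherent in proper likelihoods. Take the capped contaminated Gaussian family and fit

$$
p^+(w;\vartheta,\omega)=(1-\omega)\,p(w;\vartheta)+\omega\,q_0(w),\qquad q_0(w)\propto\frac{1}{(e+\|w\|)^{d}\ln^2(e+\|w\|)},\tag{6}
$$

with $\omega\in[0,1/2]$. This is the noise component of Banfield and Raftery (1993), with a fixed log-Pareto tail (cf. Desgagné, 2015) in place of a uniform density. Let $D^+$ be the infimum of $\mathrm{KL}(P\|p^+)$ over $\vartheta\in\Theta_{k-1}$ and $\omega$.

**Proposition 2.** *Let $k\ge2$ and let $P$ be a capped contaminated Gaussian CWM in $\Theta_k$. If $t<D^+/d$, then almost surely the ML fit of (6) converges to $P$ in total variation, wherever the points are placed. If $t>D^+/d$, it breaks down.*

*Proof.* See Appendix F.

### 5.3 Orders of magnitude

The BIC values that Punzo and McNicholas (2014) report for the Students data ($n=270$, $d=2$) imply a log-likelihood gap of about 71 between one and two components. Formula (3) then suggests $\ln R\approx35.5/m$. This gives roughly $10^{15}$ for one added point, but roughly 35 for ten. The calculation is only indicative, since Theorem 2 does not resolve subexponential factors.

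## 6. Discussion

For the unrestricted contaminated Gaussian CWM and the $t$ CWM, breakdown and slope bias are governed by $\varepsilon\ln R$. On Gaussian data, the contaminated Gaussian CWM is optimal in the senses of Theorems 2(b) and 4(c). The same theorems limit what any other choice of tails can achieve. Trimmed and improper likelihoods lie outside the class studied here and are not subject to these limits.

Several questions remain open.

- For the contaminated Gaussian family with $k\ge2$, Theorem 3(b) only brackets the slope region. The radii of its inner and outer sets differ by the factor $d/d_Y$.
- The critical case $t=t^*$ is not decided. Neither fixed $\varepsilon$ nor growing dimension is covered.
- The results concern global maximizers with fixed $k$. An expectation-conditional maximization algorithm may stop at a local maximum that behaves differently, and estimating $k$ changes the problem (Hennig, 2004).

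## Appendix A. Preliminary results

The letter $C$ denotes a positive constant that does not depend on $n$. It may depend on $c$ and on any fixed or limiting parameters.

By (F) and the bound on the scale matrices, all factors in (1) are at most $C$. Monotonicity and unit mass give $g(r^2)\le Cr^{-q}$ in dimension $q$. We have

$$
f(z;\Sigma,g)\le C\|z\|^{-q}\ \text{ if }\|\Sigma\|\le c,\qquad f(z;\Sigma,g)\le C\|z\|^{-1}\ \text{ for all }\Sigma\succeq\sigma_0^2I.\tag{A.1}
$$

The first bound is immediate. For the second, suppose that $z'\Sigma^{-1}z\ge1$. The density is then at least $f(z;\Sigma,g)$ on the convex hull of $z$ and the ball of radius $\sigma_0$, whose volume is at least $\|z\|/C$. Otherwise $\|\Sigma\|\ge\|z\|^2$, and so $|\Sigma|^{1/2}\ge\|z\|/C$.

Call a sequence *bounded* if it stays in some $\Theta_k(c)$, and *escaping* if it eventually leaves every $\Theta_k(c)$. Every sequence has a subsequence of one of these kinds. The next lemma is a version of Wald's compactification argument.

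**Lemma A.** *Almost surely, the following holds for every sequence $\vartheta_n\in\Theta_k$ indexed by an infinite set of sample sizes.*

*(i) If it is bounded, there are a subsequence and a point $\vartheta\in\Theta_k$, called its limit, such that the weights, means, coefficients and scale matrices converge to those of $\vartheta$, and $\limsup\ell_n(\vartheta_n)\le L(\vartheta)$. For the $t$ and contaminated Gaussian families, the shape parameters converge too, except that a factor with $\eta\to\infty$ is given $\alpha=1$ in $\vartheta$.*

*(ii) If it is escaping, then $\limsup\ell_n(\vartheta_n)\le L_{k-1}$.*

*Proof.* We first show that, for each $b>0$, almost surely

$$
\sup_{\vartheta\in\Theta_k}\Big|\frac1n\sum_{i=1}^n\ln\{p(W_i;\vartheta)\vee b\}-E\ln\{p(W_1;\vartheta)\vee b\}\Big|\to0.\tag{A.2}
$$

Round each of the $2k$ factors in (1) down to a multiple of $\delta$. This changes $\ln(p\vee b)$ by at most $C\delta/b$. The rounded function is bounded, and it is constant on a bounded number of cells, each defined by at most $4k$ quadratic inequalities. Such cells form a Vapnik–Chervonenkis class, on which the empirical measure converges uniformly almost surely (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Letting $\delta\downarrow0$ proves (A.2). We work on the event where it holds for all rational $b$.

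Pass to a subsequence along which every finite-dimensional parameter converges or diverges in norm, and along which (F) applies to every generator. If $s_n\to s>0$, then $\limsup g_n(s_n)\le g(s-\delta)$ for all small $\delta>0$, so $\limsup g_n(s_n)\le g(s)$. In case (i), it follows that

$$
\limsup p(w;\vartheta_n)\le p(w;\vartheta)\quad\text{for almost every }w.\tag{A.3}
$$

In case (ii), some component has a vanishing weight or a divergent mean, coefficient or scale matrix. The contribution of each such component tends to zero almost everywhere. This is clear for a weight or a scale matrix, and it follows from (A.1) for a mean. If $\|\beta_j\|\to\infty$, we may assume that $\beta_j/\|\beta_j\|$ converges to a nonzero limit. The residual then diverges for almost every $x$, and (A.1) applies again.

Renormalize the remaining components, repeating one if necessary. Then (A.3) holds with some $\vartheta\in\Theta_{k-1}$. If no component remains, it holds with right-hand side zero.

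By (A.2), (A.3) and the reverse Fatou lemma, $\limsup\ell_n(\vartheta_n)\le E\ln\{p(W_1;\vartheta)\vee b\}$. Let $b\downarrow0$. In case (ii) the argument applies to every subsequence, which gives the bound for the whole sequence. ∎

The same argument with $L$ in place of $\ell_n$ shows that each $L_k$, $k\ge1$, is attained. Below we also use the strong law $\ell_n(\vartheta)\to L(\vartheta)$ for countably many fixed $\vartheta$, and the fact that $\varepsilon\ln\varepsilon\to0$.

## Appendix B. Proof of Theorem 1

**(i)** Let $\vartheta\in\Theta_k(c)$ and $\|w\|\le R$. All Mahalanobis distances in (1) are at most $CR$, which is below $\lambda_nR$ for large $n$. Hence $p(w;\vartheta)\ge\tau_\vartheta(\lambda_nR)/C$, and for every placement

$$
\sup\Lambda_n\ge\Psi_n(c,\lambda_nR)-C\varepsilon.\tag{B.1}
$$

On the other hand, $\Lambda_n\le\ell_n+C\varepsilon$. If ML did not resist, there would be placements and an escaping sequence of estimates. Lemma A(ii) would then contradict (B.1) and the hypothesis.

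**(ii)** Take $\vartheta'\in\Theta_{k-1}$. Multiply its weights by $1-\varepsilon$, and add a component of weight $\varepsilon$ centered at $\tilde w$, with fixed scale matrices and generators. The resulting value of $\Lambda_n$ is at least $\ell_n(\vartheta')+\ln(1-\varepsilon)+\varepsilon\ln(\varepsilon/C)$. Therefore

$$
\liminf\,\sup\Lambda_n\ge L_{k-1}.\tag{B.2}
$$

For $\vartheta\in\Theta_k(c)$ and large $n$, (2) gives

$$
\|\tilde x-\mu_j\|\ge R/(4\sqrt{\lambda_n}),\qquad\|\tilde y-a_j-B_j'\tilde x\|\ge R/4
$$

for every $j$. Both Mahalanobis distances then exceed $R/\lambda_n$, so $p(\tilde w;\vartheta)\le C\tau_\vartheta(R/\lambda_n)$. Thus

$$
\sup_{\Theta_k(c)}\Lambda_n\le\Psi_n(c,R/\lambda_n)+C\varepsilon .
$$

By the hypothesis and (B.2), eventually no ML estimate lies in $\Theta_k(c)$.

Finally, suppose that all $\hat\beta_j$ stay bounded along a subsequence. The residuals at $\tilde w$ are then at least $R/4$, and the second bound in (A.1) gives $p(\tilde w;\hat\vartheta)\le C/R$. The estimates are escaping, so $\limsup\Lambda_n(\hat\vartheta)\le L_{k-1}-\liminf\varepsilon\ln R$. This contradicts (B.2). ∎

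## Appendix C. Proof of Theorem 2

For (a) and (b), take $\lambda_n=\ln R$ and write $r_\pm=R\lambda_n^{\pm1}$. Then $\varepsilon\ln r_\pm\to t$, and $\varepsilon r_-^2\to\infty$ if $t>0$.

**(b)** Every family has $\tau_\vartheta(r)\le Cr^{-d}$. Lemma A gives $\limsup\Psi_n(c,r_-)\le L_k-dt<L_{k-1}$, and Theorem 1(ii) applies.

**(a), contaminated Gaussian family.** Take $\vartheta$ with an uncontaminated component. Give both factors of this component $\alpha=1-\varepsilon$ and $\eta=r_+^2$. The new density is at least $(1-\varepsilon)^2p(\cdot\,;\vartheta)$, and its tail at $r_+$ is at least $\varepsilon^2r_+^{-d}/C$. For $c$ large enough,

$$
\liminf\Psi_n(c,r_+)\ge L(\vartheta)-dt.\tag{C.1}
$$

If $t<t^*$, we can choose $\vartheta$ to make this exceed $L_{k-1}$, so ML resists.

Let $t>t^*$. Take near-maximizers in $\Psi_n(c,r_-)$, along a subsequence that attains its upper limit and has a limit $\vartheta$ as in Lemma A. If $\vartheta$ has an uncontaminated component, the upper limit is at most $L_k^0-dt<L_{k-1}$. Otherwise each component has a factor whose $\eta$ stays bounded. The tail at $r_-$ is then at most $C\exp(-r_-^2/C)$, and the upper limit is $-\infty$. Theorem 1(ii) applies.

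**(a), $t$ family.** Uniformly in $\vartheta$ and $r\ge1$,

$$
r^{-\kappa(\vartheta)}/C\le\tau_\vartheta(r)\le Cr^{-\kappa(\vartheta)}.
$$

If $t<t^*$, some fixed $\vartheta$ has $L(\vartheta)-\kappa(\vartheta)t>L_{k-1}$, and Theorem 1(i) applies. If $t>t^*$, take a limit $\vartheta$ of near-maximizers as above. Since $\kappa$ is continuous and at least $d$,

$$
\limsup\Psi_n(c,r_-)\le L(\vartheta)-\kappa(\vartheta)t\le L_{k-1}-d(t-t^*),
$$

and Theorem 1(ii) applies.

**(c)** For large $r$, uniformly in $\vartheta$, we have $r^\gamma/C\le-\ln\tau_\vartheta(r)\le Cr^\gamma$. Here $\gamma=1$ for the Laplace family and $\gamma=2$ for the other two. If $\varepsilon R^\gamma\to0$, let $\lambda_n$ grow so slowly that $\varepsilon(\lambda_nR)^\gamma\to0$, and apply Theorem 1(i) using any $\vartheta$ with $L(\vartheta)>L_{k-1}$. If $\varepsilon R^\gamma\to\infty$, arrange that $\varepsilon(R/\lambda_n)^\gamma\to\infty$ and apply Theorem 1(ii). ∎

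## Appendix D. Proof of Theorem 3

By Theorem 2 the estimates are bounded. Put $(\kappa_X,\kappa_Y)=(d_X+\nu_X,d_Y+\nu_Y)$ in case (a), and $(\kappa_X,\kappa_Y)=(d_X,d_Y)$ in case (b).

**Limit points.** In case (a), for $\vartheta\in\Theta_k(c)$ and $\|w\|\le R$,

$$
(1+\|x\|)^{-\kappa_X}R^{-\kappa_Y}/C\le p(w;\vartheta)\le C(1+\|x\|)^{-\kappa_X}.
$$

Hence $\ell_n(\hat\vartheta)\ge\ell_n(\vartheta')-\kappa_Y\varepsilon\ln R-o(1)$ for each fixed $\vartheta'$. By Lemma A, every limit $\vartheta$ has $L(\vartheta)\ge L_k-\kappa_Yt$.

In case (b), (B.1) and (C.1) give $\liminf\sup\Lambda_n\ge L_k^0-dt$. Since $\Lambda_n\le\ell_n+C\varepsilon$, every limit has $L(\vartheta)\ge L_k^0-dt$.

**A placement of leverage points.** Fix $(a,B)$ and an integer $N>kd_X$. Choose unit vectors $u_1,\ldots,u_N$ in $\mathbb R^{d_X}$, any $d_X$ of which are linearly independent. With $\rho=R/\ln R$, divide the added points as evenly as possible among

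$$
(\rho u_i,\ a+\rho B'u_i),\qquad i=1,\ldots,N.\tag{D.1}
$$

These points have norm at most $R$ for large $n$. Also $\varepsilon\ln\rho\to t$ and $\varepsilon\rho^2\to\infty$.

If $B_j\ne B$, then $(B_j-B)'u_i=0$ for at most $d_X-1$ indices $i$. This gives the following property.

**(P)** Suppose that the coefficients converge and every limiting slope differs from $B$. Then an asymptotic fraction at least $1-kd_X/N$ of the points (D.1) has residual at least $\rho/C$ in every component.

**Forcing.** Let $L(\vartheta^*)\ge s$, and let $(a,B)$ be the coefficients of its first component. In case (b), this component has $\alpha_{X|1}=1$; we change it to $\alpha_{X|1}=1-\varepsilon$, $\eta_{X|1}=\rho^2$. In both cases, the density at each point (D.1) is at least $\varepsilon\rho^{-\kappa_X}/C$. Therefore

$$
\liminf\sup\Lambda_n\ge s-\kappa_Xt.\tag{D.2}
$$

Suppose that a subsequence of estimates has a limit $\vartheta$ with all slopes different from $B$. At every added point, the covariate factors are at most $C\rho^{-\kappa_X}$. At the points described in (P), the response factors are at most $C\rho^{-\kappa_Y}$. Hence

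$$
\limsup\Lambda_n(\hat\vartheta)\le L(\vartheta)-\kappa_Xt-(1-kd_X/N)\kappa_Yt.\tag{D.3}
$$

In case (a), $L(\vartheta)\le L_k$. In case (b), $\vartheta$ must have an uncontaminated component. Otherwise the density at the points in (P) would be at most $C\exp(-\rho^2/C)$, and $\Lambda_n(\hat\vartheta)$ would tend to $-\infty$. So $L(\vartheta)\le L_k^0$. In both cases (D.3) contradicts (D.2), provided that $N$ was chosen large enough.

**Part (c).** In the true parameter, replace $B_j$ by $B$. Move $a_j$ so that the hyperplane still passes through the mean of group $j$, and replace $\Sigma_{Y|j}$ by

$$
V=\Sigma_{Y|j}+(B-B_j)'\Sigma_{X|j}(B-B_j).
$$

The Kullback–Leibler divergence from the old component to the new one is $\frac12\ln(|V|/|\Sigma_{Y|j}|)$. By convexity, the divergence between the two mixtures is at most $\pi_j$ times this, which is less than $d_Yt$. Part (b) applies. ∎

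## Appendix E. Proof of Theorem 4

For $k=1$, the covariate and response factors have separate parameters. An ML estimate therefore minimizes, to within $1/n$, the cost

$$
K_n=-\frac1n\sum\ln f(y-a-B'x;\Sigma,h)-\frac12\ln|2\pi e\Sigma_0|,
$$

where the sum runs over all $n+m$ points. We count the constant as part of the cost of the original sample. The proof of Lemma A applies unchanged to the response factor alone. Since the added points cost at least $-C\varepsilon$, an upper bound on $K_n$ keeps $(a,B,\Sigma)$ bounded.

Write $b=E(Y-a-B'X)$ for the mean residual. With a Gaussian error density, the cost of the original sample tends to

$$
G(b,B,\Sigma)=\tfrac12\Big[\ln\frac{|\Sigma|}{|\Sigma_0|}+\operatorname{tr}\Sigma^{-1}\{V(B)+bb'\}-d_Y\Big].
$$

This also holds along convergent parameter sequences, because the sample moments converge. For every $M\succeq0$,

$$
G(b,B,\Sigma)+\tfrac12\operatorname{tr}\Sigma^{-1}M\ \ge\ \tfrac12\ln\frac{|V(B)+M|}{|\Sigma_0|},\tag{E.1}
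$$

with equality exactly when $b=0$ and $\Sigma=V(B)+M$.

### E.1 Part (a)

The true parameters, with $\alpha=1-\varepsilon$ and $\eta=R^2$, show that $\limsup K_n(\hat\vartheta)\le d_Yt$. So the estimates are bounded. Take a subsequence along which $(\hat a,\hat B,\hat\Sigma)\to(a,B,\Sigma)$, $\hat\alpha$ converges, and $\hat\eta$ converges in $[1,\infty]$. Let $r_1,\ldots,r_m$ be the fitted residuals of the added points.

*Case $\hat\eta\to\infty$.* The fitted density at $r_i$ is at most $\max\{\phi(r_i;\hat\Sigma),\phi(r_i;\hat\eta\hat\Sigma)\}$. Let $I$ contain the indices for which the first term is the larger, and let $J$ contain the others. Define

$$
M_n=\frac1n\sum_{I}r_ir_i',\qquad T_n=\frac{|J|\,d_Y}{2n}\ln\hat\eta,\qquad U_n=\frac1{n\hat\eta}\sum_J\|r_i\|^2 .
$$

The added points cost at least $\frac12\operatorname{tr}\hat\Sigma^{-1}M_n+T_n+U_n/C-C\varepsilon$. All three quantities are therefore bounded, and we may assume that $M_n\to M$ and $T_n\to T\ge0$. By Lemma A,

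$$
\liminf K_n(\hat\vartheta)\ge G(b,B,\Sigma)+\tfrac12\operatorname{tr}\Sigma^{-1}M+T.\tag{E.2}
$$

Compare this with the fit having coefficients $(\hat a+b,\hat B)$, scale matrix $S=V(B)+M$, $\alpha=1-\varepsilon$ and $\eta=\hat\eta/\varepsilon$. Its cost has three parts.

- The original sample costs at most $G(0,B,S)+o(1)$.
- On $I$, keep only the uninflated term. These points cost at most $\frac12\operatorname{tr}S^{-1}M+o(1)$. The shift by $b$ is negligible because $n^{-1}\sum_I\|r_i\|\le(\varepsilon\operatorname{tr}M_n)^{1/2}\to0$.
- On $J$, keep only the inflated term. These points cost at most $T_n+C\varepsilon\ln(1/\varepsilon)+C\varepsilon U_n=T+o(1)$.

Hence $\limsup K_n(\hat\vartheta)\le\frac12\ln(|S|/|\Sigma_0|)+T$. Together with (E.2), this forces equality in (E.1). Thus $b=0$ and $\Sigma=S\succeq V(B)$. Then (E.2) gives $\frac12\ln(|\Sigma|/|\Sigma_0|)\le d_Yt$, which completes (5).

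*Case $\hat\eta$ bounded.* Now $n^{-1}\sum_i\|r_i\|^2$ is bounded. Use the comparison fit with $S=V(B)$ and $\eta=1/\varepsilon$, keeping the inflated term at all added points. This gives

$$
\limsup K_n(\hat\vartheta)\le\tfrac12\ln(|V(B)|/|\Sigma_0|).
$$

Let $f_\infty$ be the limiting error density. Lemma A gives

$$
\liminf K_n(\hat\vartheta)\ge\tfrac12\ln(|V(B)|/|\Sigma_0|)+\mathrm{KL}\{N(b,V(B))\,\|\,f_\infty\}.
$$

So $f_\infty$ is the $N(b,V(B))$ density. Distinct Gaussian densities are linearly independent, and the limiting $\alpha$ is positive. Hence $b=0$ and $\Sigma=V(B)$. The determinant bound again follows from $\limsup K_n(\hat\vartheta)\le d_Yt$.

### E.2 Part (b)

Let the target be $(a,B,S)$, and put $V=V(B)$. Write $S-V=\sum_{i=1}^{l}v_iv_i'$, where the vectors $V^{-1/2}v_i$ are nonzero and orthogonal. Set

$$
\gamma_0=\tfrac12\ln(|V|/|\Sigma_0|),\qquad\gamma_i=\tfrac12\ln(1+v_i'V^{-1}v_i).
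$$

Then $\gamma=\sum_{i=0}^l\gamma_i=\frac12\ln(|S|/|\Sigma_0|)<d_Yt$. We can therefore choose positive shares $s_0,\ldots,s_l$ summing to one, and an integer $N$, such that

$$
(1-d_X/N)\,s_0d_Yt>\gamma_0,\qquad s_id_Yt>\gamma_i\quad(1\le i\le l).\tag{E.3}
$$

Place the added points in three ways.

- Put $\lceil\varepsilon m\rceil=o(m)$ *decoys* at a point with $x=0$ and $\|y\|=R$.
- Put an asymptotic share $s_0$ at the leverage points (D.1).
- For $1\le i\le l$, put an asymptotic share $s_i$ at $x=0$, $y=v_i/\sqrt{s_i\varepsilon}$.

Consider the fit $(a,B,S)$ with $\alpha=1-\varepsilon$ and $\eta=R^2$. The decoys cost $o(\varepsilon\ln R)=o(1)$, and the leverage points cost $O(\varepsilon)$. Group $i$ costs at most $\frac12v_i'S^{-1}v_i+o(1)$. By the equality case of (E.1),

$$
\limsup K_n(\hat\vartheta)\le\gamma.\tag{E.4}
$$

Let $(\bar a,\bar B,\bar\Sigma)$ be a limit point of the estimates, with mean residual $\bar b$. The decoys cost at least $\varepsilon^2R^2/(C\hat\eta)-C\varepsilon$, so $\hat\eta\ge\varepsilon^2R^2/C$. In particular, $\hat\eta\to\infty$ and $\liminf\frac12\varepsilon\ln\hat\eta\ge t$. Every residual $r$ satisfies

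$$
-\ln f(r;\hat\Sigma,\hat h)\ge\min\{\tfrac12d_Y\ln\hat\eta,\ \tfrac12r'\hat\Sigma^{-1}r\}-C .
$$

Asymptotically, group $i$ therefore costs at least $\min\{s_id_Yt,\frac12v_i'\bar\Sigma^{-1}v_i\}$. If $\bar B\ne B$, the leverage points cost at least $(1-d_X/N)s_0d_Yt$, by (P).

Let $I\subseteq\{1,\ldots,l\}$ contain the groups for which the quadratic term attains the minimum, and put $M_I=\sum_Iv_iv_i'$. Lemma A gives

$$
\liminf K_n(\hat\vartheta)\ge G(\bar b,\bar B,\bar\Sigma)+\tfrac12\operatorname{tr}\bar\Sigma^{-1}M_I+\sum_{1\le i\le l,\ i\notin I}s_id_Yt+\mathbf 1_{\{\bar B\ne B\}}(1-d_X/N)s_0d_Yt .
$$

If $\bar B=B$, then by (E.1) the first two terms sum to at least $\gamma_0+\sum_I\gamma_i$. For any $\bar B$, since $V(\bar B)\succeq\Sigma_0$ and $V\succeq\Sigma_0$, they sum to at least

$$
\tfrac12\ln\frac{|\Sigma_0+M_I|}{|\Sigma_0|}\ \ge\ \tfrac12\ln\frac{|V+M_I|}{|V|}=\sum_I\gamma_i .
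$$

By (E.3), the lower bound exceeds $\gamma$ unless $\bar B=B$ and $I=\{1,\ldots,l\}$. So (E.4) forces both. It also forces equality in (E.1), which gives $\bar b=0$ and $\bar\Sigma=S$. Every limit point therefore equals the target.

### E.3 Part (c)

Choose $a$ with $a+B'\mu=a_0+B_0'\mu$, and put all added points at (D.1). The Gaussian fit $(a,B,V(B))$ has limiting cost

$$
\gamma_0=\tfrac12\ln(|V(B)|/|\Sigma_0|)<d_Yt,
$$

so the estimates of $(a,B,\Sigma)$ are bounded. Suppose that a limiting slope differs from $B$. The original sample has asymptotic cost at least zero, by Lemma A and Gibbs' inequality. By (P) and (A.1), the added points have asymptotic cost at least $(1-d_X/N)d_Yt$. This exceeds $\gamma_0$ when $N$ is large, a contradiction. ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** Use the placement (2), with $\lambda_n\to\infty$ so slowly that $\varepsilon(R/\lambda_n)^2\to\infty$. The estimates are bounded by Theorem 2, and $\liminf\sup\Lambda_n>-\infty$ by (B.1) and (C.1).

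Suppose that, along a subsequence, every component had a factor with bounded $\hat\eta$. Then $p(\tilde w;\hat\vartheta)\le C\exp\{-(R/\lambda_n)^2/C\}$, and $\Lambda_n(\hat\vartheta)\to-\infty$. This contradiction proves the first claim.

In the maximizing component, both inflated densities tend to zero uniformly. At any fixed point, both uninflated terms stay bounded away from zero. This proves the second claim. ∎

**Proposition 2.** Let $\vartheta_0$ be the true parameter. The proof of Lemma A applies to (6), because $q_0$ is bounded and its upper level sets are balls. Put $A_n=n^{-1}\sum_i\ln q_0(\tilde w_i)$, so that $A_n\ge-dt-o(1)$. The fit $(\vartheta_0,\omega=\varepsilon)$ gives

$$
\sup\Lambda_n\ge L(\vartheta_0)+A_n-o(1).\tag{F.1}
$$

Escaping sequences have $\limsup\Lambda_n\le L(\vartheta_0)-D^+$. Hence the estimates are bounded if $t<D^+/d$.

On $\Theta_k(c)$, the cap on $\eta$ gives $p^+\le Cq_0$ everywhere. The added points therefore contribute at most $A_n+C\varepsilon$. By (F.1) and Lemma A, every limit of the fitted densities has expected logarithm at least $L(\vartheta_0)$, so it equals the density of $P$. All parameters now range over a compact set, and Scheffé's lemma gives convergence in total variation.

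If $t>D^+/d$, put all added points at one point of norm $R$. Bounded sequences have $\limsup\Lambda_n\le L(\vartheta_0)-dt$, because $p^+\le Cq_0$. The construction leading to (B.2) gives $\liminf\sup\Lambda_n\ge L(\vartheta_0)-D^+$. Hence ML breaks down. ∎
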